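# Approximating the Traveling Purchaser Problem without Exceeding the Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bicriteria traveling purchaser problem, $n$ products must be bought within a budget on a shortest possible tour through some of $m$ markets. For metric travel costs, Ravi and Salman gave an algorithm that overspends by a factor $1+\epsilon$ and has travel ratio $O((1+\frac1\epsilon)\log^3 m\log\log m)$. We give two deterministic algorithms that never overspend. They require the triangle inequality but not symmetry.

The first turns any $\rho$-approximation for the sum of travel and purchase costs into an algorithm that meets the budget with travel ratio $\rho+O(\log\min\{m,n\}\log 2\rho)$. The second allows limited supplies and $k$ budgets, provided that the budgets rank the markets of each product in the same order. It meets all the budgets in polynomial time with travel ratio $O(\log m\log(n+k))$, whatever the size of the numbers. Without supply limits, $\log m$ improves to $\log\min\{m,n\}$. The total exponent two cannot be lowered unless NP has quasi-polynomial Las Vegas algorithms. Both algorithms use the submodular orienteering algorithm of Belgi and Nutov.

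## 1 Introduction

**Problem.** An instance of the traveling purchaser problem (TPP) [Ram 81] has markets $M=\{1,\dots,m\}$ and products $N=\{1,\dots,n\}$. Product $i$ has price $d_{ij}$ at market $j$, and going from market $j$ to market $j'$ costs $c_{jj'}$. The purchaser makes a tour from market 1 and buys every product on the way. The *single criterion* problem minimizes travel cost plus purchase cost. The *bicriteria* problem minimizes travel cost subject to a budget $D$ on purchases. Throughout, $c$ obeys the triangle inequality. It may be asymmetric unless we say otherwise.

**Applications.** In procurement a budget is often a hard limit. A product may also be needed in a larger quantity than any one market stocks [LRS 03], and the products may be charged to several accounts, each with its own limit. Section 3 treats these features together. In telecommunications, the problem models the design of a backbone ring with a limit on the total length of the access links.

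**Hardness.** With prices in $\{0,1\}$ and $D=0$, the bicriteria problem is the *group tour problem*: find a shortest tour from node 1 that meets each of $n$ given groups of nodes. For symmetric costs this is the group Steiner tree (GST) problem up to a factor of two. Halperin and Krauthgamer [HK 03] proved that for every fixed $\delta>0$, GST has no polynomial time $\log^{2-\delta}n$-approximation unless NP has quasi-polynomial Las Vegas algorithms. Here $n$ may be either the number of groups or the input size.

**Related Work.** Ravi and Salman [RS 99] combined the filtering method of Lin and Vitter [LV 92] with the GST rounding of Garg, Konjevod and Ravi [GKR 00]. Their solution spends at most $(1+\epsilon)D$ and has travel ratio $O((1+\frac1\epsilon)\log^3m\log\log m)$. With the tree embeddings of [FRT 04], the same method gives $O((1+\frac1\epsilon)\log^2m\log n)$. Hajiaghayi and Yun [HY 26] recently improved the ratio for GST to $O(\log m\log n)$. Belgi and Nutov [BN 26] improved it to $O(\log\min\{m,n\}\log n)$ by means of a logarithmic approximation for submodular orienteering. These guarantees are relative to the integral optimum, so they cannot simply be substituted into an LP filtering argument.

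The closest work to ours is [BN 26]. It also treats quotas that are additive over the visited nodes, which in our terms means limited supplies with no budget. A purchase budget is not additive, since a second equally cheap offer for a product may save nothing. For a general integer submodular target $Q$, the ratio in [BN 26] is $O(\log^2Q)$, which depends on the size of the numbers.

With uniform travel costs the bicriteria problem is the non-metric median problem. There Young [You 00] reduced the dependence on $\epsilon$ to a logarithm. Chrobak, Kenyon, Noga and Young [CKNY 08] removed the violation by taking $\epsilon=1/n$ and opening one more facility; see also [You 25]. Running their argument with the orienteering algorithm of [BN 26] already gives travel ratio $O(\log\min\{m,n\}\log n)$ for one exact budget without supply limits. We regard that bound as implicit in earlier work and take it as our baseline. This route has three limitations. It cannot profit from a better group tour algorithm, its last step costs one trip per budget, and that step fails when one market cannot supply a whole product.

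**Our Results.** We remove each of these limitations.

1. For one budget and no supply limits, any $\rho$-approximation for the single criterion problem yields travel ratio $\rho+O(\log\min\{m,n\}\log2\rho)$ with no overspending (Theorem 1). Hence, for ratios of at least $\log^{1+\delta}n$, the exact-budget problem and the group tour problem have the same approximability up to a factor $1+o(1)$ (Corollary 1). For symmetric costs and products sold in at most $F$ markets each, the ratio is $O(F\log F)$, independent of $m$ and $n$ (Corollary 2).
2. For limited supplies and $k$ budgets that rank each product's markets consistently, we meet every budget with travel ratio $O(\log m\log(n+k))$. Without supply limits the ratio is $O(\log\min\{m,n\}\log(n+k))$ (Theorem 2).
3. For ring-star design with an exact access budget, the best possible exponent of $\log n$ is two, under the assumption of [HK 03] (Theorem 3).

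We do not lower the order of the baseline for one budget on general metrics. By Corollary 1, beating $\log^2 n$ there is equivalent to beating it for group tours.

Several ingredients are borrowed. The split of a covering constraint into heavy and light elements comes from LP-based algorithms for partial covering [BGKR 14, IV 18, CQZ 19]. Measuring supplies against the remaining demand is the knapsack-cover idea [CFLP 00]. Belgi and Nutov [BN 26, Section 2.2] choose the nodes to connect in advance by adjusting scores after failed attempts, in the manner of the perceptron algorithm. Our outer loop and credit count in Section 3 follow theirs.

Our additions are to score *price levels*, to nest these scores inside scores on markets, and to use an arbitrary single criterion algorithm on the heavy levels. That algorithm needs neither an LP guarantee, as in [IV 18], nor the Lagrangian multiplier preserving property, as in [KPS 11].

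## 2 Bicriteria Traveling Purchaser Problem

**Definition 1.** *A $(1,\beta)$-approximation algorithm returns, on every feasible instance, a solution that respects every budget and has travel cost at most $\beta\cdot OPT$. Here $OPT$ is the least travel cost of a solution respecting the budgets.*

After scaling, all input numbers are nonnegative integers written in binary. Logarithms are binary, and are taken to be at least one inside $O(\cdot)$. Every tour contains market 1, and we identify a tour with its set of markets when convenient. By the triangle inequality, several tours can be *merged* into a tour on their union that costs at most the sum of their costs.

It suffices to give a polynomial time procedure with an integer parameter $B\ge1$ and two properties:

- any tour it returns is feasible and costs at most $\beta B$;
- it returns a tour whenever $B\ge OPT$.

To see this, first test the tour on $\{j:c_{1j}+c_{j1}=0\}$, which costs zero and contains every tour of cost zero. If it is infeasible, then $1\le OPT\le m\max c_{jj'}$. Bisection then finds a successful $B$ such that $B-1$ is zero or unsuccessful, and so $B\le OPT$.

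We fix an optimal tour $T^*$ and a known bound $s$ on its number of markets. In this section we may take $s=\min\{m,n+1\}$, since markets where nothing is bought can be skipped. A *reward* is a monotone submodular function $f$ on subsets of $M$ with $f(\emptyset)=0$. We use the following result.

**Fact 1** ([BN 26, Theorem 3(i)]). *There are a known integer $\alpha=O(\log s)$ and a deterministic polynomial time algorithm with the following guarantee. Given $B$, $s$ and a value oracle for a reward $f$ with rational values of polynomial length, it returns a tour $T$ with $c(T)\le B$ such that $f(T)\ge f(T')/\alpha$ for every tour $T'$ of cost at most $B$ on at most $s$ markets.*

We denote this tour by $\mathrm{Orient}(f)$.

### 2.1 Formulation

Lower every price above $D+1$ to $D+1$. This does not change which tours are feasible. Let $\pi_{i0}<\dots<\pi_{it_i}$ be the distinct prices of product $i$. For $0\le t<t_i$, the *level* $g=(i,t)$ has group and weight
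$$G_g=\{j\in M:d_{ij}\le\pi_{it}\},\qquad a_g=\pi_{i,t+1}-\pi_{it}.$$
Let $\Gamma$ be the set of levels, so that $|\Gamma|<nm$. Let $\Gamma(S)$ be the set of levels whose groups meet $S$, and write $a(W)=\sum_{g\in W}a_g$.

The best price of product $i$ on a tour $S$ is $\pi_{i0}$ plus the weight of the levels of $i$ that $S$ misses. Hence $S$ is feasible exactly when
$$a(\Gamma\setminus\Gamma(S))\le D',\qquad\text{where } D'=D-\sum_i\pi_{i0}.\tag{1}$$
For $W\subseteq\Gamma$, the weighted coverage function $f_W(X)=a(W\cap\Gamma(X))$ is a reward.

### 2.2 Filtering by Corrections

We keep a guess $H\subseteq\Gamma$ of the levels met by $T^*$, and call its members *heavy*. An attempt based on $H$ will either find a feasible tour or exhibit a weighted set of levels on which the guess is mostly wrong. The next lemma limits how often the latter can happen.

Let $X$ be a finite set. A *correction* for $H\subseteq X$ is a vector in $[-1,1]^X$ that is nonpositive on $H$ and nonnegative outside $H$.

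**Lemma 1.** *Start with the score vector $h=0\in\mathbb R^X$, and repeatedly add to $h$ a correction for the current set $\{g:h_g>0\}$. If $\lambda^1,\dots,\lambda^t$ are the corrections added, then $\sum_{p=1}^t\langle\lambda^p,v\rangle\le|X|$ for every $v\in[-1,1]^X$.*

*Proof.* A positive score can only fall, and by at most one. A nonpositive score can only rise, and by at most one. So $h$ stays in $[-1,1]^X$. The sum in question equals $\langle h,v\rangle$. ∎

A scalar subtracted from a vector is understood to be subtracted from each coordinate.

### 2.3 Transformation to the Single Criterion Problem

Let $\mathcal A$ be a $\rho$-approximation algorithm for single criterion instances with the given $M$, $N$, $c$ and arbitrary nonnegative rational prices. Here $\rho\ge1$ is a known rational. Put $\gamma=2\rho(\rho+1)$. For fixed $H$, let $L(S)=a(H\setminus\Gamma(S))$ be the heavy weight missed by $S$.

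**Lemma 2.** *With polynomially many calls to $\mathcal A$ we can find a tour $T_0$ with $c(T_0)\le(\rho+1)B$ such that, if $B\ge OPT$, then $L(T_0)\le\gamma L(T^*)$.*

*Proof.* Let $e_{ij}$ be the total weight of the heavy levels $g$ of product $i$ with $j\notin G_g$. The groups of one product are nested, so $\sum_i\min_{j\in S}e_{ij}=L(S)$ for every tour $S$.

Let $\tau$ range over $1/\gamma$ and over $1,2,4,\dots$, up to the first power of two that is at least $a(\Gamma)$. For each $\tau$, run $\mathcal A$ with prices $Be_{ij}/(\rho\tau)$. Among the trivial tour and the outputs of travel cost at most $(\rho+1)B$, let $T_0$ minimize $L$.

If $B\ge OPT$ and $\tau\ge L(T^*)$, the output $T$ satisfies
$$c(T)+\frac{B}{\rho\tau}L(T)\le\rho\Big(B+\frac B\rho\Big)=(\rho+1)B.$$
Thus $T$ is a candidate for $T_0$, and $L(T)\le\gamma\tau/2$. If $L(T^*)=0$, take $\tau=1/\gamma$. Then the integer $L(T)$ is at most $1/2$, so it is zero. Otherwise take a value of $\tau$ between $L(T^*)$ and $2L(T^*)$. ∎

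The factor $\gamma$ depends only on $\rho$, so $O(\alpha\log\gamma)$ further tours can remove it. What remains is a quota on the levels outside $H$. An *attempt* with the guess $H$ runs as follows. Unspecified coordinates of $\lambda$ are zero.

1. Let $S=T_0$.
2. Repeat the following $4\alpha\lceil\log\gamma\rceil$ times.
   - Let $W=H\setminus\Gamma(S)$ and $T=\mathrm{Orient}(f_W)$.
   - If $f_W(T)<a(W)/(4\alpha)$, *fail* with $\lambda_g=-a_g/a(W)$ for $g\in W$. Otherwise merge $T$ into $S$.
3. Fix $R=L(S)+a(\Gamma\setminus H)-D'$.
4. While the set $C=\Gamma(S)\setminus H$ has $a(C)<R$, do the following.
   - Let $W=\Gamma\setminus(H\cup C)$ and $T=\mathrm{Orient}(f_W)$.
   - If $f_W(T)<R/(4\alpha)$, *fail* with $\lambda_g=a_g/R$ for $g\in C$. Otherwise merge $T$ into $S$.
5. Return $S$.

**Lemma 3.** *A tour returned by an attempt is feasible and has cost at most $(\rho+1+4\alpha\lceil\log\gamma\rceil+4\alpha)B$.*

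*Proof.* At the end $a(C)\ge R$, and $L(S)$ has not grown since Step 3. The missed weight $L(S)+a(\Gamma\setminus H)-a(C)$ is therefore at most $D'$, which is (1).

The loop in Step 4 is entered only if $R>0$. Each merge there raises $a(C)$ by at least $R/(4\alpha)$, so there are at most $4\alpha$ of them. Every merged tour costs at most $B$. ∎

Let $y^*\in\{0,1\}^\Gamma$ be the indicator vector of $\Gamma(T^*)$.

**Lemma 4.** *A failed attempt yields a correction $\lambda$ for $H$. If $B\ge OPT$, then $\langle\lambda,y^*-\frac12\rangle>\frac14$.*

*Proof.* The signs of $\lambda$ are as required. Its absolute values sum to $1$ in Step 2 and to $a(C)/R<1$ in Step 4. Now let $B\ge OPT$.

At a failure in Step 2, Fact 1 gives $f_W(T^*)<a(W)/4$. Hence
$$\langle\lambda,y^*-\tfrac12\rangle=\tfrac12-f_W(T^*)/a(W)>\tfrac14.$$

Suppose the failure is in Step 4. Each round of Step 2 multiplied $L(S)$ by at most $1-1/(4\alpha)$. So at Step 3 we had $L(S)\le L(T_0)/\gamma\le L(T^*)$, by Lemma 2. Since $T^*$ satisfies (1),
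$$a(\Gamma(T^*)\setminus H)\ge L(T^*)+a(\Gamma\setminus H)-D'\ge R.$$
By Fact 1, less than $R/4$ of this weight lies in $W$. More than $3R/4$ therefore lies in $C$, and
$$\langle\lambda,y^*-\tfrac12\rangle>\tfrac34-a(C)/(2R)>\tfrac14.\qquad∎$$

The procedure for a given $B$ starts from $h=0$ and makes up to $4nm$ attempts. Each uses $H=\{g:h_g>0\}$ and, on failure, adds its correction to $h$. If $B\ge OPT$ and all attempts failed, Lemmas 1 and 4 would give $nm<|\Gamma|$, which is false.

Each correction is determined by $H$, $B$ and the input, and has polynomial length. So the scores have polynomial length too. Together with Lemma 3, this proves our first theorem.

**Theorem 1.** *Let the travel costs obey the triangle inequality. Given a $\rho$-approximation algorithm $\mathcal A$ for the single criterion TPP, there is a*
$$\big(1,\ \rho+O(\log\min\{m,n\}\,\log2\rho)\big)$$
*approximation algorithm for the bicriteria TPP. It runs in deterministic polynomial time, apart from polynomially many calls to $\mathcal A$ on instances that differ from the input only in their prices.*

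**Corollary 1.** *The following hold both for symmetric and for asymmetric metrics.*

*(a) A polynomial time $\rho(n)$-approximation for group tours with $n$ groups gives a polynomial time $(1,\rho(n)+O(\log n\log2\rho(n)))$-approximation for the bicriteria TPP. If $\rho(n)\ge\log^{1+\delta}n$ for a fixed $\delta>0$, the travel ratio is $(1+o(1))\rho(n)$.*

*(b) A $(1,\beta(n))$-approximation for the bicriteria TPP gives a $\beta(n)$-approximation for group tours.*

*Proof.* For (a) we use a reduction that [RS 99] credits to Konjevod. Attach to each market $j$ one leaf for each product $i$, at distance $d_{ij}/2$ in both directions. The leaves of product $i$ form a group. A visit to a leaf costs exactly its price, so group tours and single criterion solutions convert into each other with no increase in cost. Now apply Theorem 1. Part (b) is the special case noted in the introduction. ∎

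For example, [BN 26, Corollary 9] supplies $\rho(n)=O(\log^2n)$. For symmetric costs, the same reduction with the algorithm of [GN 22] gives travel ratio $O(\log^2n/\log\log n)$ in quasi-polynomial time.

**Corollary 2.** *Suppose that $c$ is a symmetric metric and that each product has price at most $D$ in at most $F$ markets. Then the bicriteria TPP has a polynomial time $(1,O(F\log F))$-approximation.*

*Proof.* Every group $G_g$ has at most $F$ markets, so
$$f_W(X)\le\sum_{j\in X}f_W(\{j\})\le Ff_W(X).$$
Orienteering with additive prizes has a constant factor approximation ([CKP 12], with the usual scaling of prizes). It can therefore replace Fact 1, with $\alpha=O(F)$.

In Lemma 2, no market outside the largest group of product $i$ offers it more cheaply than market 1. The reduction of Corollary 1 thus needs only $F+1$ leaves per product. Group tours with groups of size at most $F+1$ have a $\frac32(F+1)$-approximation [Sla 97]. So $\rho=O(F)$, and Lemma 3 gives the bound. ∎

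## 3 Limited Supplies and Several Budgets

The purchaser now needs $r_i$ units of product $i$, and market $j$ stocks $q_{ij}$ units. A purchase plan for a tour $S$ consists of integers $0\le x_{ij}\le q_{ij}$, for $j\in S$, with $\sum_jx_{ij}=r_i$. There are $k\ge1$ tables of unit prices, and the plan must satisfy
$$\sum_{i,j}d^\ell_{ij}x_{ij}\le D_\ell\qquad(\ell=1,\dots,k).$$

We call the budgets *consistent* if each product has an ordering of the markets along which all $k$ of its prices are nondecreasing. One budget is always consistent. So are budgets $d^\ell_{ij}=b_{\ell i}d_{ij}$ with $b_{\ell i}\ge0$, which include limits on arbitrary overlapping sets of products.

Some such condition is needed. Given numbers $b_1,\dots,b_n$, let the single unit of product $i$ charge $b_i$ to the first budget if bought at market 1, and to the second budget if bought at market 2. With both budgets equal to $\frac12\sum_ib_i$, deciding feasibility is the partition problem.

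We use Fact 1 with $s=m$. We say that there are *no supply limits* if each $q_{ij}$ is zero or at least $r_i$. In that case each product can be bought at a single market, and we take $s=\min\{m,n+1\}$. We need one more known result.

**Fact 2** ([BN 26, Lemma 4]). *For $K\subseteq M$ with $1\in K$, one can compute in deterministic polynomial time numbers $p_j\ge0$, zero outside $K\setminus\{1\}$, and a tour on $K$ of cost $O(p(K))$. Every tour $T$ of cost at most $B$ satisfies $p(T)\le2B$.*

### 3.1 Formulation

Let $j_1,\dots,j_m$ be the ordering for product $i$. For $1\le t\le m$, the level $g=(i,t)$ now has the group $G_g=\{j_1,\dots,j_t\}$ and the *shortage*
$$\sigma_g(S)=\max\Big\{0,\ r_i-\sum_{j\in S\cap G_g}q_{ij}\Big\}.$$
The demand for $i$ can be met in $S$ exactly when $\sigma_{(i,m)}(S)=0$. Every plan buys at least $\sigma_g(S)$ units of $i$ outside $G_g$, and buying in the given order attains all these bounds at once. That plan is therefore best for every budget. For product $i$, it charges budget $\ell$ the amount
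$$r_id^\ell_{ij_1}+\sum_{t<m}\big(d^\ell_{ij_{t+1}}-d^\ell_{ij_t}\big)\,\sigma_{(i,t)}(S).$$
So there are computable numbers $a_{\ell g}\ge0$ and $D'_\ell$ such that $S$ is feasible exactly when
$$\sum_ga_{\ell g}\sigma_g(S)\le D'_\ell\qquad(\ell=0,\dots,k).$$
Row $0$ is the demand condition $\sum_i\sigma_{(i,m)}(S)\le0$.

Fix a set $K\ni1$ of markets to be visited in advance, and let $\Gamma_K=\{g:\sigma_g(K)>0\}$. For a level $g\in\Gamma_K$ of product $i$, put $u_{gj}=q_{ij}/\sigma_g(K)$ if $j\in G_g\setminus K$, and $u_{gj}=0$ otherwise. Define
$$u_g(X)=\sum_{j\in X}u_{gj},\qquad y_g(X)=\min\{1,u_g(X)\}.$$
Then $\sigma_g(K\cup X)=\sigma_g(K)(1-y_g(X))$. Let $\hat a_{\ell g}=a_{\ell g}\sigma_g(K)$ and $Q_\ell=\sum_g\hat a_{\ell g}-D'_\ell$. The set $K\cup X$ is feasible exactly when
$$\sum_{g\in\Gamma_K}\hat a_{\ell g}\,y_g(X)\ge Q_\ell\qquad(\ell=0,\dots,k).\tag{2}$$
Since supersets of feasible sets are feasible, $X=T^*$ satisfies (2).

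Next fix a set $H\subseteq\Gamma_K$ of heavy levels. A *task* is a nonnegative vector $w$ indexed by $\Gamma_K$. A set $X$ *finishes* it if $\sum_gw_gy_g(X)\ge1$. We form a list of at most $n+k+1$ tasks.

- Each product with a heavy level has a *product task*, the unit vector of its lowest heavy level.
- Each row $\ell$ with $R_\ell=Q_\ell-\sum_{g\in H}\hat a_{\ell g}>0$ has a *budget task*, given by $w_g=0$ on $H$ and $w_g=\hat a_{\ell g}/R_\ell$ outside $H$.

**Lemma 5.** *If $X$ finishes every task, then $K\cup X$ is feasible. The tour $T^*$ finishes every budget task.*

*Proof.* The shortages of a product do not increase with $t$. Finishing the product tasks therefore gives $y_g(X)=1$ for all $g\in H$. Row $\ell$ of (2) then holds, directly if $R_\ell\le0$ and by its budget task otherwise. The second assertion follows from (2) for $T^*$ and from $y_g(T^*)\le1$ on $H$. ∎

### 3.2 Approximation

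An attempt now depends on two guesses, $K$ and $H$. When it fails, it cannot tell which guess is at fault, so it returns a correction for each. The attempt starts with $P=\emptyset$ and repeats the following steps.

1. Let $E$ be the list of tasks not finished by $P$. If $E$ is empty, *succeed* with the tours accepted so far.
2. Let $U=\{g\in\Gamma_K:u_g(P)<1\}$. Define
$$f_w(X)=\min\Big\{1,\sum_{g\in U}w_g\,y_g(X\setminus P)\Big\},\qquad f=\frac1{|E|}\sum_{w\in E}f_w,$$
and let $T=\mathrm{Orient}(f)$.
3. If $f(T)\ge1/(6\alpha)$, *accept* $T$, add its markets to $P$, and return to Step 1.
4. Otherwise *fail* with the average $(\lambda,\mu)$, over $w\in E$, of the following pairs $(\lambda^w,\mu^w)$.
   - For $j\in M\setminus\{1\}$, let $\mu^w_j=\sum_{g\in U}w_gu_{gj}$ if $j\in P$, and $\mu^w_j=0$ otherwise.
   - For a product task, let $\lambda^w=-w$.
   - For a budget task, let $\lambda^w_g=w_g$ if $g\notin U$, and $\lambda^w_g=0$ if $g\in U$.

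The function $f$ is a reward, because nonnegative sums and truncations of rewards are rewards.

**Lemma 6.** *An attempt accepts at most $36\alpha(1+\log(n+k+1))$ tours.*

*Proof.* When $T$ is accepted, give each $w\in E$ the credit $f_w(T)$. We first show that a task receives less than 3 in total.

Let $z_g$ be the sum of $y_g(T\setminus P)$ over the acceptances so far at which $g\in U$, where $P$ is taken just before the acceptance. The sets $T\setminus P$ are disjoint. So $z_g=u_g(P)=y_g(P)$ as long as $u_g(P)<1$. The acceptance that removes $g$ from $U$ adds at most one, and later ones add nothing. Hence $z_g\le2y_g(P)$ at all times.

While $w$ is unfinished, its credit is thus at most $\sum_gw_gz_g\le2\sum_gw_gy_g(P)<2$. The acceptance that finishes it adds at most one.

Now suppose that $e$ tasks are unfinished at some moment. As long as more than $e/2$ remain, each acceptance gives them more than $e/(12\alpha)$ credit in total. Their combined credit stays below $3e$. So the number of unfinished tasks halves within $36\alpha$ acceptances, and the bound follows. ∎

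Let $x^*$ be the indicator vector of $T^*$ on $M\setminus\{1\}$, and let $y^*_g=y_g(T^*)$ for $g\in\Gamma_K$. The vector $y^*$ depends on $K$ but not on $H$.

**Lemma 7.** *After a failed attempt, $\lambda$ is a correction for $H$ and $\mu$ is a correction for $K\setminus\{1\}$. If $B\ge OPT$, then*
$$\Phi(\lambda,\mu):=\langle\lambda,y^*-\tfrac23\rangle+\langle\mu,x^*-\tfrac13\rangle>\tfrac16.$$

*Proof.* For every $w\in E$,
$$\sum_{g\notin U}w_g+\|\mu^w\|_1=\sum_gw_gy_g(P)<1.\tag{3}$$
Thus all entries of $\lambda^w$ and $\mu^w$ lie in $[-1,1]$. The vector $\mu^w$ is nonnegative and vanishes on $K$. Product tasks are supported on $H$ and budget tasks outside $H$, so $\lambda^w$ has the required signs. Averaging preserves these properties.

For the inequality we use $y^*_g\le u_g(T^*\cap P)+y_g(T^*\setminus P)$. Multiplying by $w_g$ and summing over $U$ gives
$$\sum_{g\in U}w_gy^*_g\le\langle\mu^w,x^*\rangle+\sum_{g\in U}w_g\,y_g(T^*\setminus P).\tag{4}$$

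*Claim 1:* Each product task $w\in E$ has $\Phi(\lambda^w,\mu^w)\ge\frac13-f_w(T^*)$.

*Claim 2:* Each budget task $w\in E$ satisfies the same bound.

*Proof of Claim 1:* Let $w$ be the unit vector of $g$. The task is unfinished, so $g\in U$, and (4) reads $y^*_g\le\langle\mu^w,x^*\rangle+f_w(T^*)$. With (3),
$$\Phi(\lambda^w,\mu^w)=\tfrac23-y^*_g+\langle\mu^w,x^*\rangle-\tfrac13\|\mu^w\|_1\ge\tfrac13-f_w(T^*).$$

*Proof of Claim 2:* By Lemma 5 and (4),
$$1\le\sum_gw_gy^*_g\le\langle\lambda^w,y^*\rangle+\langle\mu^w,x^*\rangle+\sum_{g\in U}w_g\,y_g(T^*\setminus P).$$
The three terms on the right are nonnegative. Their sum therefore remains at least one when the last term is truncated to $f_w(T^*)$. By (3), $\|\lambda^w\|_1+\|\mu^w\|_1<1$. Hence
$$\Phi(\lambda^w,\mu^w)\ge1-f_w(T^*)-\tfrac23\|\lambda^w\|_1-\tfrac13\|\mu^w\|_1\ge\tfrac13-f_w(T^*).$$

Averaging the claims gives $\Phi(\lambda,\mu)\ge\frac13-f(T^*)$. If $B\ge OPT$, Fact 1 and the failed test give $f(T^*)\le\alpha f(T)<\frac16$. ∎

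Lemma 7 only promises progress for the two corrections together. To separate them, we hold $K$ fixed for so many attempts that the level scores cannot account for the progress. The procedure for a given $B$ starts with market scores $\kappa=0$ on $M\setminus\{1\}$ and performs up to $12m$ of the following *phases*.

1. Let $K=\{1\}\cup\{j:\kappa_j>0\}$ and apply Fact 2. If $p(K)>8B$, add $\bar\mu=-p/p(K)$ to $\kappa$ and end the phase.
2. Set $h=0$ on $\Gamma_K$ and repeat the following $12nm$ times.
   - Make an attempt with $K$ and $H=\{g:h_g>0\}$.
   - If it succeeds, merge its accepted tours with the tour on $K$, return the result and stop. If it fails with $(\lambda,\mu)$, add $\lambda$ to $h$ and record $\mu$.
3. Add to $\kappa$ the average $\bar\mu$ of the vectors recorded in this phase.

**Lemma 8.** *If $B\ge OPT$, the procedure returns a tour.*

*Proof.* In a phase that returns no tour, $\bar\mu$ is a correction for $K\setminus\{1\}$. We show that $\langle\bar\mu,x^*-\frac13\rangle>\frac1{12}$.

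If the phase ends in Step 1, Fact 2 gives
$$\langle\bar\mu,x^*-\tfrac13\rangle=\tfrac13-\frac{p(T^*)}{p(K)}>\tfrac13-\tfrac14=\tfrac1{12}.$$

Otherwise, sum the inequality of Lemma 7 over the $12nm$ attempts. The total exceeds $2nm$. The vector $y^*$ is fixed during the phase, so by Lemma 1 the terms in $\lambda$ contribute at most $|\Gamma_K|\le nm$. The terms in $\mu$ contribute more than $nm$, and their average exceeds $\frac1{12}$.

If no phase returned a tour, the inner products of the $12m$ phases would sum to more than $m$. This contradicts Lemma 1 for the scores $\kappa$. ∎

For every $B$, a returned tour is feasible by Lemma 5. The tour on $K$ costs $O(B)$, because $p(K)\le8B$. The accepted tours cost $O(\alpha\log(n+k))B$ by Lemma 6.

The number of steps is polynomial. Each attempt depends on the scores only through the sets $K$ and $H$. Every score is thus a sum of polynomially many rationals of polynomial length. We have proved the following.

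**Theorem 2.** *The TPP with limited supplies, $k$ consistent budgets and travel costs obeying the triangle inequality has a deterministic polynomial time*
$$\big(1,\ O(\log m\,\log(n+k))\big)$$
*approximation algorithm. If there are no supply limits, the travel ratio is $O(\log\min\{m,n\}\log(n+k))$.*

**Corollary 3.** *For one price table, limited supplies and travel costs obeying the triangle inequality, a list of solutions with the following property can be computed in polynomial time. For every solution, the list contains one with no larger purchase cost and at most $O(\log m\log n)$ times its travel cost. In particular, the single criterion problem with limited supplies has an $O(\log m\log n)$-approximation.*

*Proof.* List the largest tour of cost zero if it meets the demands. Then let $B$ run through the powers of two, up to the first that is at least $m\max c_{jj'}$. For each $B$, bisect on the integer budget $D$. Failure at $(B,D)$ shows that no tour of cost at most $B$ has purchase cost at most $D$. So the last success, which we list, spends no more than any solution of travel cost at most $B$. ∎

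## 4 Network Design with Proportional Cost Metrics

In the ring-star problem, the $n$ nodes of a symmetric metric serve as both markets and products, and prices are distances. We seek a shortest ring through a root such that the distances from all nodes to the ring sum to at most $D$. A multiplier on the cost of ring edges does not affect the ratio.

Ravi and Salman [RS 99] obtain constant ratios when the budget may be exceeded by a constant factor. For an exact budget they state that ratio $o(\log n)$ is NP-hard. Under a stronger assumption we determine the exponent. A similar lower bound for Steiner trees with neighborhoods appears in [HKKK 13].

**Theorem 3.** *The ring-star problem has a polynomial time $(1,O(\log^2n))$-approximation. For every fixed $\delta>0$ it has no polynomial time $(1,\log^{2-\delta}n)$-approximation, unless NP has quasi-polynomial Las Vegas algorithms.*

*Proof.* The upper bound is a case of Theorem 2. For the lower bound, take a rooted GST instance with $v$ nodes, $p$ groups and positive optimum.

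We first make the lengths small. Guess a value $\hat Z$ between the optimum and twice the optimum. Delete the edges longer than $\hat Z$, keep the component of the root, and replace each length $l$ by $\lfloor vl/\hat Z\rfloor+1$. The new optimum $Z$ is at most $2v$. A tree of new cost $C$ has old cost at most $C\hat Z/v$, so the rounding loses a factor of at most four. All lengths are now integers in $[1,v+1]$, and every tree costs less than $\Delta=v^2$.

For each group, add $J=v\Delta+1$ *clients*, each joined to every member of the group by an edge of length $\Lambda$. The resulting shortest path metric has $n\le v+pJ$ nodes. Let $\beta$ be the ratio of the assumed algorithm on $n$ nodes. Choose an integer $\Lambda>2\beta\Delta$, and set $D=pJ\Lambda+v\Delta$. Distances between original nodes are unchanged.

An optimal group Steiner tree gives a ring of length at most $2Z$ that meets this budget. The algorithm therefore returns a ring of length at most $2\beta Z<\Lambda$, which can contain no client. Every client is at distance at least $\Lambda$ from this ring, and at least $\Lambda+1$ if the ring misses its group. Missing a group would thus make the access cost at least $pJ\Lambda+J>D$.

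So the ring meets every group, and we obtain an $O(\beta)$-approximation for GST. Since $n$ is polynomial in $v$ and $p$, the lower bound follows from [HK 03]. ∎
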